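# Penalty-Uniform Finite Element Estimates and Locking in Phase-Field Fracture Control with Large Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SQP subproblems of a tracking problem for one time step of a planar phase-field fracture model, in which irreversibility is enforced by a cubic penalty with parameter $\gamma$. The derivative of the penalty is in general unbounded as $\gamma\to\infty$. We ask whether linear finite elements nevertheless converge uniformly in $\gamma$ on the central path. We assume that the viscosity is large, independently of $\gamma$, and that the penalty acts only in a compact interior set near which the initial phase-field is of class $W^{2,\infty}$. The answer depends on the sign of a sensitivity computed from a purely elastic control problem. If softening the material near that set strictly lowers the cost, then the second order necessary condition forces uniform $H^{1+s}$-regularity and uniform error estimates for the linearized and adjoint equations. Neither strict complementarity nor regularity of the contact set is needed. The estimates carry over to the SQP step if the second derivative of the penalty is omitted from the Hessian, or if the discrete Hessian is uniformly coercive. For the opposite sign, we construct an example in which all subproblems are uniformly convex, and yet the discrete step does not converge uniformly in $\gamma$.

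**Mathematics Subject Classification (2020).** Primary 49M25; Secondary 49M15, 65N30, 74R10.

**Keywords.** optimal control, phase-field fracture, penalization, SQP methods, uniform error estimates, locking.

## 1. Introduction

We consider the fracture control problem of Neitzel, Wick, and Wollner [16, 17]. Its state consists of a displacement $u$ and a phase-field $\varphi$, and the irreversibility condition $\varphi\le\varphi^-$ is replaced by the penalty $R=\gamma[(\varphi-\varphi^-)^+]^3$. Building on [14], Hehl, Mohammadi, Neitzel, and Wollner [8, Proposition 4.5] give a finite element estimate of order $h^s$ for the SQP subproblems. Its constant depends on $R'$. They point out that bounds are available for $R$ but not for $R'$, even on the central path of local minimizers, and they leave the uniformity of the constant undecided. The later second order conditions and SQP convergence results of [9, 10] concern a fixed $\gamma$.

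A bound on $R'$ cannot be expected, because $\|R'\|_{L^{3/2}}=3\gamma^{1/3}\|R\|_{L^1}^{2/3}$. We therefore ask a different question: *can the optimality of the linearization point take the place of a bound on $R'$?* For large viscosity, we show that it can under a sign condition on the data, and that it need not under the opposite sign.

For the nonlinear penalized obstacle problem, error estimates with large penalties are classical [20], and estimates for controls follow from state errors and quadratic growth, cf. [12] and [8, Section 5]. The linearized equation is more delicate. Derivatives of obstacle problems and of their penalizations are related to Dirichlet problems with capacitary measures [18, 1], among them the "strange term" of [3], and such problems have no uniform $H^{1+s}$-regularity. Christof and Wachsmuth [2] showed by examples that, depending on the sign of the adjoint, the contact set can produce singular curvature terms that destroy optimality. We use this effect in the converse direction. At a minimizer such terms must stay bounded, and this yields regularity. We are not aware of an earlier regularity or error estimate obtained in this way.

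Section 2 describes the problem and introduces a function $m_0$, determined by a linear-quadratic elastic control problem. In Section 3, we prove that a cubic moment bound gives $B^{3/2}_{2,\infty}$-regularity and finite element approximability for nonnegative solutions of a scalar equation with a large potential. Section 4 provides pointwise comparisons for the coupled linearized system. Here we need large viscosity and a penalty that acts only in a compact set $K\subset\Omega$.

In Section 5, we assume $m_0<0$ near $K$. At points of the central path satisfying the second order necessary condition, we obtain $\gamma$-uniform estimates of order $h^s$ for the linearized and adjoint equations. The error in the SQP step is of order $h^{2s}$ if $R''$ is omitted from the Hessian. With the exact Hessian, we have to assume discrete coercivity in addition. In Section 6, we construct, for large control cost, a problem with $m_0>0$ near $K$ for which the discretization locks. Thus the constant in [8, Proposition 4.5] is in general not uniform on the central path. We make no claim about iterates off the central path or about functions $m_0$ that change sign on $K$.

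## 2. Problem Setting

### 2.1. Model Problem, Notation and Assumptions

Let $\Omega\subset\mathbb R^2$ be a Lipschitz polygon with $\partial\Omega=\Gamma\,\dot\cup\,\Gamma_D$, where both parts are nonempty finite unions of segments of positive length. We set $V=H^1_D(\Omega;\mathbb R^2)\times H^1(\Omega)$ and $Q=L^2(\Gamma;\mathbb R^2)$, and write $\mathbf v=(v^u,v^\varphi)$ for elements of $V$. The norms of $L^2$, $L^r$, and $W^{1,r}$ are $\|\cdot\|$, $\|\cdot\|_r$, and $\|\cdot\|_{1,r}$.

Fix $\varepsilon,\alpha>0$, $\kappa\in(0,1)$, and a constant elasticity tensor $\mathbb C$ that is symmetric and positive definite on symmetric matrices. With the symmetric gradient $e(u)$, put
$$g(\varphi)=(1-\kappa)\varphi^2+\kappa,\qquad m(u,v)=\mathbb Ce(u):e(v).$$
For $\mathbf u=(u,\varphi)$ and a viscosity $\eta>0$, let $w=\varphi-\varphi^-$ and
$$\langle A(\mathbf u),\mathbf v\rangle=\int_\Omega g(\varphi)m(u,v^u)+\varepsilon\nabla\varphi\cdot\nabla v^\varphi+\Big(\frac{\varphi-1}{\varepsilon}+\eta w+(1-\kappa)\varphi\, m(u,u)\Big)v^\varphi .$$
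Further, let $\langle Bq,\mathbf v\rangle=(q,v^u)_Q$ and, for $\gamma\ge1$,
$$R=\gamma(w^+)^3,\qquad R'=3\gamma(w^+)^2,\qquad R''=6\gamma w^+ .$$
Scalar functions act on the component $v^\varphi$. The control problem of [8] is
$$\min\ J(q,\mathbf u)=\frac12\|u-u_d\|^2+\frac\alpha2\|q\|_Q^2\quad\text{subject to}\quad A(\mathbf u)+R=Bq. \tag{NLP$^\gamma$}$$

**Assumption 2.1.** We fix $M\ge1$, a compact set $K$, and open sets with $K\subset\omega\Subset\omega'\Subset\Omega$. The data satisfy $0\le\varphi^-\le1$ in $\Omega$, $\varphi^-\ge1/M$ in $\omega\setminus K$, and
$$\|\varphi^-\|_{H^1(\Omega)}+\|\varphi^-\|_{W^{2,\infty}(\omega')}+\|u_d\|_\infty\le M .$$

For every $q$, the state equation has a solution with $0\le\varphi\le1$, see [16, 17]. We call such a solution a *state*. Besides standard interior estimates, we use the following elliptic results.

* **(E1)** There is $p\in(2,4]$ such that $-\operatorname{div}(g\,\mathbb Ce(\cdot))\colon W^{1,p}_D\to(W^{1,p'}_D)^*$ is invertible, uniformly over measurable coefficients $\kappa\le g\le1$ [11], and such that the Neumann operator $-\varepsilon\Delta+1/\varepsilon\colon W^{1,p}\to(W^{1,p'})^*$ is invertible [6]. Note that $L^{p/2}\subset(W^{1,p'})^*$.
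* **(E2)** For $r>1$, the Neumann resolvent $(-\varepsilon\Delta+N)^{-1}\colon L^r\to L^\infty$ is positive, and its norm tends to zero as $N\to\infty$. This follows from the heat semigroup bound $\|e^{t\Delta}\|_{L^r\to L^\infty}\le C(1+t^{-1/r})$.
* **(E3)** If $\varphi$ ranges over a bounded subset of $W^{1,p}$, then there is $s\in(0,1/2)$ such that $-\operatorname{div}(g(\varphi)\mathbb Ce(\cdot))\colon H^{1+s}_D\to(H^{1-s}_D)^*$ is uniformly invertible [7]. The Neumann operator $-\varepsilon\Delta+1/\varepsilon\colon H^{1+s}\to(H^{1-s})^*$ is invertible for every $s\in(0,1/2)$ [19].

Finally, we fix a sequence of shape regular, quasi-uniform triangulations that resolve $\Gamma_D$, with maximal diameters $1\ge h\to0$. Let $V_h\subset V$ be the space of continuous piecewise linear functions and $I_h$ the nodal interpolation.

### 2.2. The SQP Subproblems on the Central Path

The derivative $A'(\mathbf u)$ is given by the symmetric form
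$$\begin{aligned}a(\mathbf y,\mathbf v)=\int_\Omega\; &g(\varphi)m(y^u,v^u)+2(1-\kappa)\varphi\big(y^\varphi m(u,v^u)+v^\varphi m(u,y^u)\big)\\&+\varepsilon\nabla y^\varphi\cdot\nabla v^\varphi+(\eta+b)y^\varphi v^\varphi ,\end{aligned}$$
where $b=1/\varepsilon+(1-\kappa)m(u,u)$. A *potential* is a nonnegative function $c\in L^\infty$ that vanishes outside $K$. For data with finite norm $|(f,k)|=\|f\|_4+\|k\|_Q$, we denote by $\mathbf y=S_c(f,k)$ the solution of
$$a(\mathbf y,\mathbf v)+(cy^\varphi,v^\varphi)=(f,v^u)+(k,v^u)_Q\qquad\forall\,\mathbf v\in V, \tag{2.1}$$
and by $S_{c,h}(f,k)\in V_h$ its Galerkin approximation. For the states considered below, both are well defined when $\eta$ is large, see Lemma 4.2.

A *central point* is a triple $(q,\mathbf u,\mathbf z)$ in which $\mathbf u$ is a state for $q$ and some $\gamma\ge1$, the first order conditions
$$\mathbf z=S_{R'}(u-u_d,0),\qquad \alpha q+B^*\mathbf z=0 \tag{FON$^\gamma$}$$
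hold, and
$$\|q\|_Q\le M,\qquad\{\varphi>\varphi^-\}\subset K. \tag{2.2}$$
The inclusion in (2.2) is automatic if $\varphi^-=1$ outside $K$, that is, for interior initial damage. Global minimizers satisfy $\|q\|_Q\le\|u_d\|/\sqrt\alpha$.

For $\theta\in\{0,1\}$, put
$$\mathcal H_\theta(d^q,\mathbf d)=\|d^u\|^2+\alpha\|d^q\|_Q^2-\langle A''(\mathbf u)[\mathbf d,\mathbf d],\mathbf z\rangle-\theta\int_\Omega R''z^\varphi(d^\varphi)^2 .$$
Thus $\mathcal H_1$ is the Hessian of the Lagrangian, while $\mathcal H_0$ has the form used in [8, Section 5] for the unpenalized problem. For large $\eta$, local minimizers satisfy (FON$^\gamma$) and the second order necessary condition [16, 9]
$$\mathcal H_1\big(d^q,S_{R'}(0,d^q)\big)\ge0\qquad\forall\,d^q\in Q. \tag{SON$^\gamma$}$$

The discretized SQP subproblem at a central point is
$$\min\ (u-u_d,d^u)+\alpha(q,d^q)_Q+\tfrac12\mathcal H_\theta(d^q,\mathbf d)\quad\text{s.t.}\quad\mathbf d=S_{R',h}(0,d^q). \tag{QP$^{\gamma,\theta}_h$}$$
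For $\theta=1$, this is the problem of [8, Section 4.3]. Without discretization, the step is zero and the multiplier is $\mathbf z$. A discrete solution $(d_h^q,\mathbf d_h)$ is therefore itself the discretization error.

Let $\mathbf z_h=S_{R',h}(u-u_d,0)$, and let $H_{\theta,h}$ be the self-adjoint operator on $Q$ that represents $\mathcal H_\theta$ on the feasible set of (QP$^{\gamma,\theta}_h$). By symmetry of $a$, the optimality condition is
$$H_{\theta,h}\,d^q_h=-(\alpha q+B^*\mathbf z_h). \tag{2.3}$$

### 2.3. The Elastic Control Problem

Let $E(f,k)\in H^1_D$ solve the elasticity system with frozen phase-field,
$$\int_\Omega g(\varphi^-)\,m(E(f,k),v)=(f,v)+(k,v)_Q\qquad\forall\,v\in H_D^1 .$$
The map $E$ is bounded into $W^{1,p}(\Omega)\cap W^{2,4}_{\rm loc}(\omega')$. Let $q_0$ minimize the strongly convex functional $\frac12\|E(0,q)-u_d\|^2+\frac\alpha2\|q\|_Q^2$, and define
$$u_0=E(0,q_0),\qquad z_0=E(u_0-u_d,0),\qquad m_0=m(u_0,z_0).$$
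The derivative of the optimal value with respect to the stiffness factor $g$ is $-m_0$. Hence $m_0<0$ means that softening lowers the cost.

*Remark 2.2.* Both signs occur. Suppose that $e(u_0)$ does not vanish on $\overline\omega$. Take $\psi\in C_c^\infty(\omega')$ with $\psi=1$ on $\omega$, and put $v=\psi(\pm u_0-z_0)$. Adding the bounded function $\operatorname{div}(g(\varphi^-)\mathbb Ce(v))$ to $u_d$ leaves $q_0$ and $u_0$ unchanged and replaces $z_0$ by $z_0+v$. For the new target, $m_0=\pm m(u_0,u_0)$ on $\omega$.

## 3. A Scalar Equation with a Large Potential

The following proposition will be applied with $\ell\sim\gamma^{-1/6}$. It makes no assumption on the smoothness of $c$ or on the shape of its support.

**Proposition 3.1.** *Let $0<\ell\le1$ and $0\le c\le\ell^{-2}$. Let $y\in W^{2,4}(\mathbb R^2)$ be nonnegative with compact support in $\Omega$, and suppose that*
$$\|-\Delta y+cy\|_\infty\le\Lambda,\qquad\int cy^3\le\Lambda\ell^2 . \tag{3.1}$$
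*Then $\|y\|_{B^{3/2}_{2,\infty}}\le C$ and $\int cy^2\le C\ell$. Moreover, on every mesh there is a continuous piecewise linear function $v_h$ with*
$$\|y-v_h\|_{H^1(\Omega)}^2+\int_\Omega c\,(y-v_h)^2\le Ch .$$
*The constant $C$ depends only on $\Lambda$, $\Omega$, and the mesh constants.*

*Proof. Step 1: Basic bounds.* Put $F=-\Delta y+cy$. The maximum principle, testing with $y$, and the identity $\int cy=\int F$ give
$$\|y\|_\infty+\|\nabla y\|+\|cy\|_1+\|\Delta y\|_1\le C .$$
Hence $\int cy^2\le(\int cy)^{1/2}(\int cy^3)^{1/2}\le C\ell$.

After rescaling by $\ell$, the potential is bounded by one. The Harnack inequality [5, Theorems 8.17, 8.18] therefore bounds $y$ by $C(y(x)+\ell^2)$ on the disc of radius $\ell$ about any point $x$. The interior gradient estimate for Poisson's equation then gives
$$|\nabla y|\le C(\ell^{-1}y+\ell).$$
Together with (3.1), this yields
$$\int y(\Delta y)^2+\int|\Delta y||\nabla y|^2\le C\Big(1+\ell^{-2}\int cy^3+\ell^2\int cy\Big)\le C. \tag{3.2}$$

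*Step 2: Second derivatives.* For smooth $\Psi$, we use the identity
$$\int\Psi(y)\big(|D^2y|^2-(\Delta y)^2\big)=\frac32\int\Psi'(y)|\nabla y|^2\Delta y+\frac12\int\Psi''(y)|\nabla y|^4, \tag{3.3}$$
known from the theory of the thin film equation, cf. [4]. For smooth $y$, it follows from $|D^2y|^2-(\Delta y)^2=\operatorname{div}(\frac12\nabla|\nabla y|^2-\Delta y\nabla y)$ by two integrations by parts. It extends to $W^{2,4}$ by density. Taking $\Psi(y)=y$ and using (3.2), we find
$$\int y|D^2y|^2\le C. \tag{3.4}$$

Fix a smooth convex function $\Phi$ with $\Phi=0$ on $(-\infty,1]$ and $\Phi'=1$ on $[2,\infty)$. For $0<t\le1$, let $\Phi_t(y)=t\Phi(y/t)$. Then $0\le\Phi_t(y)\le y$, $0\le\Phi_t'\le1$, and $0\le\Phi_t''\le C/t$. Taking $\Psi=\Phi_t$ in (3.3) and using (3.2) and (3.4) gives
$$\int\Phi_t''(y)|\nabla y|^4\le C. \tag{3.5}$$

*Step 3: Truncation.* We have $D^2[\Phi_t(y)]=\Phi_t'(y)D^2y+\Phi_t''(y)\nabla y\otimes\nabla y$ and $\Phi_t'(y)^2\le y/t$. By (3.4) and (3.5),
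$$\|\Phi_t(y)\|^2_{H^2}\le C/t. \tag{3.6}$$
On the other hand, $0\le y-\Phi_t(y)\le\min(y,2t)$ and
$$\|\nabla(y-\Phi_t(y))\|^2\le\int_{\{y<2t\}}|\nabla y|^2=-\int\min(y,2t)\Delta y\le Ct. \tag{3.7}$$
Thus $\|y-\Phi_t(y)\|_{H^1}+t\|\Phi_t(y)\|_{H^2}\le Ct^{1/2}$. This is the asserted bound in $(H^1,H^2)_{1/2,\infty}=B^{3/2}_{2,\infty}$.

*Step 4: One-sided approximation.* Let $Y=\Phi_h(y)$. We use a variant of the approximation of Mosco and Strang [15]. Call a triangle $T$ *bad* if $\min_TY<\|Y-I_hY\|_{L^\infty(T)}$. Let $v_h$ vanish at the vertices of bad triangles and agree with $Y$ at all other nodes. Then $v_h=0$ on bad triangles, and $0\le v_h\le I_hY\le2Y$ on the others. In particular,
$$|y-v_h|\le y. \tag{3.8}$$

Let $T$ be bad, let $x_T$ minimize $Y$ on $T$, and let $U_T\supset T$ be the closed disc of radius $h$ about $x_T$. By the Bramble–Hilbert lemma, there is an affine function $P$ with
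$$\|Y-P\|_{L^\infty(U_T)}\le\delta_T:=Ch\|D^2Y\|_{L^2(U_T)}.$$
Hence $P\ge-\delta_T$ on $U_T$ and $P(x_T)\le3\delta_T$. Since $P(x)=2P(x_T)-P(2x_T-x)$, we obtain $Y\le8\delta_T$ on $T$. The discs $U_T$ have bounded overlap. Summing over the modified nodes, and using the standard interpolation estimate and (3.6), we get
$$\|\nabla(Y-v_h)\|^2+h^{-2}\|Y-v_h\|^2\le Ch^2\|D^2Y\|^2\le Ch .$$
With (3.7), this proves the $H^1$-estimate.

If $h\ge\ell$, then (3.8) gives $\int c(y-v_h)^2\le\int cy^2\le Ch$. If $h<\ell$, then
$$\int c(y-v_h)^2\le4h\int cy+2\ell^{-2}\|Y-v_h\|^2\le Ch.\qquad\square$$

## 4. The Linearized Phase-Field Equation for Large Viscosity

The coupled system (2.1) has no maximum principle. We show that for large $\eta$ it obeys a local comparison principle, uniformly over all potentials.

In this section, constants depend only on $M$, $\varepsilon$, $\kappa$, $\alpha$, $\mathbb C$, and the sets involved. The symbol $o(1)$ refers to $\eta\to\infty$ and has the same dependencies. In particular, it is uniform in $\gamma$ and $c$.

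Put $\lambda_0=\varepsilon\|\Delta\varphi^-\|_{L^\infty(\omega')}+1/\varepsilon$. We call $(q,\mathbf u)$ *admissible* if $\|q\|_Q\le M$, $0\le\varphi\le1$, and $A(\mathbf u)+\lambda=Bq$ for a function $\lambda$ with $\|\lambda\|_\infty\le\lambda_0$.

**Lemma 4.1.** *A state satisfying (2.2) has $R\le\lambda_0$ and is thus admissible. For admissible pairs and $U\Subset\omega'$,*
$$\|\varphi\|_{C^1(\overline U)}+\|u\|_{C^2(\overline U)}\le C,$$
$$\|w\|+\|w\|_{C^1(\overline U)}+\|u-E(0,q)\|_{H^1}+\|u-E(0,q)\|_{C^1(\overline U)}=o(1).$$

*Proof.* In $\omega'$, the phase-field equation reads
$$-\varepsilon\Delta w+\eta w+\lambda=\varepsilon\Delta\varphi^-+\frac{1-\varphi}\varepsilon-(1-\kappa)\varphi\, m(u,u), \tag{4.1}$$
and the right-hand side is at most $\lambda_0$. For $\lambda=R$, we test with $(w-(\lambda_0/\gamma)^{1/3})^+$, which is supported in $K$. This shows $R\le\lambda_0$.

For an admissible pair, (E1) gives $\|u\|_{1,p}\le C$. Testing the phase-field equation on $\Omega$ with $w$, and using $|w|\le1$, yields $\|\nabla w\|^2+\eta\|w\|^2\le C$.

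By Mikhlin's theorem, compactly supported functions satisfy $\|D^2v\|_r\le C_r\|(-\varepsilon\Delta+\eta)v\|_r$ for $1<r<\infty$, with $C_r$ independent of $\eta$. Applied to cutoffs of $w$, this bounds $w$ in $W^{2,p/2}_{\rm loc}(\omega')$, and hence in a local Hölder norm. Schauder estimates then bound $e(u)$ locally. Two further applications, with $r=2$ and $r=4$, bound $w$ in $W^{2,4}_{\rm loc}(\omega')$. Consequently, $u$ is bounded in $C^{2,1/2}_{\rm loc}(\omega')$.

Finally, with $1/r=1/2-1/p$,
$$\|u-E(0,q)\|_{H^1}\le C\|w\|_r\|u\|_{1,p}=o(1).$$
The claims in $C^1(\overline U)$ follow by interpolation with the $W^{2,4}_{\rm loc}$-bounds. $\square$

We set $\|\mathbf v\|_\eta^2=\|\mathbf v\|_V^2+\eta\|v^\varphi\|^2$.

**Lemma 4.2.** *Let $0\le\varphi\le1$ and $\|u\|_{1,p}\le C$. For large $\eta$,*
$$a(\mathbf v,\mathbf v)\ge\beta\|\mathbf v\|_\eta^2, \tag{4.2}$$
*where $\beta>0$ does not depend on $M$ or $\alpha$. If $\|z^u\|_{1,p}\le C$ and $\|z^\varphi\|_\infty=o(1)$, then*
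$$|\langle A''(\mathbf u)[\mathbf v_1,\mathbf v_2],\mathbf z\rangle|\le o(1)\|\mathbf v_1\|_\eta\|\mathbf v_2\|_\eta. \tag{4.3}$$

*Proof.* The Gagliardo–Nirenberg inequality gives $\|v^\varphi\|_r\le C\eta^{-1/r}\|\mathbf v\|_\eta$ for $2\le r<\infty$. By Hölder's inequality, the mixed term in $a(\mathbf v,\mathbf v)$ is therefore $o(1)\|\mathbf v\|^2_\eta$, and (4.2) follows from Korn's inequality.

Up to the factor $2(1-\kappa)$ and an exchange of indices, the integrand in (4.3) consists of the terms
$$v_1^\varphi v_2^\varphi m(u,z^u),\quad\varphi v_1^\varphi m(v_2^u,z^u),\quad z^\varphi v_1^\varphi m(u,v_2^u),\quad z^\varphi\varphi\, m(v_1^u,v_2^u).$$
Each contains a factor $v_i^\varphi$ or $z^\varphi$, so Hölder's inequality gives (4.3). $\square$

From now on, we fix an open set $\omega_1$ with $K\subset\omega_1\Subset\omega$.

**Lemma 4.3.** *Let $(q,\mathbf u)$ be admissible, let $c$ be a potential, and let $|(f,k)|\le C$. Then $\mathbf y=S_c(f,k)$ and $y_0=E(f,k)$ satisfy*
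$$\|\mathbf y\|_\eta+\|y^u\|_{1,p}\le C,\qquad\|y^\varphi\|_\infty+\|y^u-y_0\|_{H^1}+\|e(y^u-y_0)\|_{L^\infty(\omega)}=o(1). \tag{4.4}$$
*If $m(u,y_0)\le-\delta<0$ in $\omega$ and $\eta$ is large, depending also on $\delta$, then $y^\varphi\ge0$ in $\omega_1$.*

*Proof. Step 1: Global bounds.* The bound on $\|\mathbf y\|_\eta$ follows from (4.2). The function $y=y^\varphi$ solves the Neumann problem
$$-\varepsilon\Delta y+(\eta+b+c)y=F:=-2(1-\kappa)\varphi\, m(u,y^u). \tag{4.5}$$
Here $F$ is bounded in $L^r$ with $1/r=1/2+1/p<1$. By comparison and (E2),
$$|y|\le(-\varepsilon\Delta+\eta)^{-1}|F|=o(1).$$
Now (E1) bounds $y^u$ in $W^{1,p}$. With $N=2(1-\kappa)\varphi\,\mathbb Ce(u)$, the difference $v=y^u-y_0$ satisfies
$$\operatorname{div}\big(g(\varphi)\mathbb Ce(v)\big)=-\operatorname{div}\big(Ny+(g(\varphi)-g(\varphi^-))\mathbb Ce(y_0)\big)\quad\text{in }(H^1_D)^*.$$
Testing with $v$ gives $\|v\|_{H^1}=o(1)$. Interior estimates and Lemma 4.1 then give $v=o(1)$ in $W^{1,4}_{\rm loc}(\omega')$. In particular, $y\in W^{2,4}_{\rm loc}(\omega')$, although without a uniform bound.

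*Step 2: The pointwise strain bound.* Divide the last equation by $g(\varphi)$, and take a cutoff $\psi\in C_c^\infty(\omega')$ with $\psi=1$ near $\overline\omega$. We obtain
$$\operatorname{div}\mathbb Ce(\psi v)=-\operatorname{div}(\tilde Ny)+G,\qquad\|G\|_4=o(1),$$
where $\tilde N=\psi N/g(\varphi)$ is bounded in $C^1$, and $\tilde N$ and $G$ have compact support.

We represent $\nabla(\psi v)$ by means of the fundamental matrix, whose gradient is smooth away from zero and homogeneous of degree $-1$. The contribution of $G$ is $o(1)$ in $L^\infty$. The rest consists of constant multiples of the entries of $\tilde Ny$ and of their principal value convolutions with kernels $\mathcal K(x)=\hat{\mathcal K}(\vartheta)/|x|^2$. Here $\vartheta$ is the polar angle, and $\hat{\mathcal K}$ is smooth with mean zero.

Consider a point of $\omega$, which we take as the origin. Let $\chi$ be a radial cutoff at a small scale $\rho$. Since $\tilde N$ is Lipschitz, each convolution is bounded at the origin by
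$$C(1+|\log\rho|)\|y\|_\infty+C\Big|\,\mathrm{p.v.}\!\int\mathcal K\chi y\,\Big|,$$
where we have absorbed a reflection into $\mathcal K$. Because $\hat{\mathcal K}$ has mean zero, there is a periodic function $\Theta(\vartheta)$ with $\Theta''=\hat{\mathcal K}$. Away from zero, $\Delta\Theta=\mathcal K$, and the radial derivative of $\Theta$ vanishes. Green's formula thus gives
$$\mathrm{p.v.}\!\int\mathcal K\chi y=\int\Theta\,(\chi\Delta y-y\Delta\chi).$$

Kato's inequality for (4.5), tested with $\chi$, yields
$$\int\chi(\eta+b+c)|y|\le\int\chi|F|+C\|y\|_\infty .$$
Since $F$ is bounded in $L^2_{\rm loc}(\omega')$, it follows that $\int\chi|\Delta y|\le C(\rho+\|y\|_\infty)$. Altogether,
$$\|\nabla v\|_{L^\infty(\omega)}\le o(1)+C\rho+C(1+|\log\rho|)\|y\|_\infty .$$
Letting first $\eta\to\infty$ and then $\rho\to0$ completes the proof of (4.4).

*Step 3: The sign.* By (4.4), $F\ge(1-\kappa)\delta\varphi\ge0$ in $\omega$ for large $\eta$. By Assumption 2.1 and Lemma 4.1, also $F\ge\delta'>0$ in $\omega\setminus K$. We may further assume $|y|\le1$ and $b\le\bar b$ in $\omega$.

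Each point of $\partial\omega_1$ is the center of a square $\{|x_1|,|x_2|<\rho\}\subset\omega\setminus K$ of fixed size, on which $c=0$. With $\nu=\sqrt{\eta/\varepsilon}$, the function
$$\frac{\delta'}{\eta+\bar b}-2\,\frac{\cosh\nu x_1+\cosh\nu x_2}{\cosh\nu\rho}$$
is a subsolution of (4.5) on this square. For large $\eta$, it is at most $-1$ on the boundary and positive at the center. Hence $y\ge0$ on $\partial\omega_1$, and the weak maximum principle gives $y\ge0$ in $\omega_1$. $\square$

We apply this to the adjoint and to the response to an increase of the load amplitude.

**Proposition 4.4.** *There is $t>0$ such that the following holds for large $\eta$. Let $(q,\mathbf u)$ be admissible, and suppose that*
$$\|\alpha q+B^*S_{\hat c}(u-u_d,0)\|_Q\le1/\eta \tag{4.6}$$
*for some potential $\hat c$. For an arbitrary potential $c$, put $\mathbf z=S_c(u-u_d,0)$ and $\boldsymbol\xi=S_c(0,q)$.*

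1. *If $m_0\le-1/M$ in $\omega$, then $t|y^\varphi|\le z^\varphi\le-\xi^\varphi/t$ in $\omega_1$ for all $\mathbf y=S_c(f,k)$ with $|(f,k)|\le1$.*
2. *If $m_0\ge1/M$ in $\omega$, then $z^\varphi,\xi^\varphi\le0$ in $\omega_1$, and $m(u,z^u),m(u,\xi^u)\ge t$ in $\omega$.*

*Proof.* By (4.6) and Lemmas 4.1 and 4.3, the gradient at $q$ of the elastic functional from Section 2.3 is $o(1)$. Strong convexity gives $\|q-q_0\|_Q=o(1)$. Therefore $u-u_0$, $E(0,q)-u_0$, and $E(u-u_d,0)-z_0$ are all $o(1)$ in $C^1(\overline\omega)$. Moreover, $m_0^2\le m(u_0,u_0)\,m(z_0,z_0)$, so that $m(u_0,u_0)\ge1/C$ in $\omega$.

For a small fixed $t$, the sign statement of Lemma 4.3 thus applies to $\mathbf z\pm t\mathbf y$ and $-\boldsymbol\xi-t\mathbf z$ in the first case. In the second case, it applies to $-\mathbf z$ and $-\boldsymbol\xi$, and the remaining inequalities follow from (4.4). $\square$

## 5. Uniform Approximation of the Subproblems by Finite Elements

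From here on, constants may depend on $\eta$ unless stated otherwise. For fixed $\eta$, Lemma 4.1 and (E1) show that the phase-fields of all central points form a bounded subset of $W^{1,p}$. Let $s\in(0,1/2)$ be any exponent for which (E3) holds on this set.

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $m_0\le-1/M$ in $\omega$. There is $\eta_0$, independent of $\gamma$ and $h$, such that for every $\eta\ge\eta_0$ the following holds at all central points satisfying* (SON$^\gamma$)*, with $C$ independent of $\gamma$ and $h$.*

1. *For $|(f,k)|\le1$, the functions $\mathbf y=S_{R'}(f,k)$ and $\mathbf y_h=S_{R',h}(f,k)$ satisfy*
$$\|\mathbf y\|_{H^{1+s}}\le C,\qquad\int_\Omega R'(y^\varphi)^2\le C\gamma^{-1/6},$$
$$\|\mathbf y-\mathbf y_h\|_V^2+\int_\Omega R'(y^\varphi-y_h^\varphi)^2\le Ch^{2s}.$$
2. *Problem* (QP$^{\gamma,0}_h$) *is uniquely solvable for every $h$. Its solution and its multiplier $\mathbf p_h$ satisfy*
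$$\|d_h^q\|_Q+\|\mathbf d_h\|_V\le Ch^{2s},\qquad\|\mathbf z-\mathbf p_h\|_V\le Ch^s .$$
3. *If $H_{1,h}\ge\alpha''>0$, then the solution of* (QP$^{\gamma,1}_h$) *satisfies $\|d_h^q\|_Q+\|\mathbf d_h\|_V\le Ch^{2s}/\alpha''$.*

*Proof. Step 1: Optimality gives the cubic moment bound.* Proposition 4.4 applies with $c=\hat c=R'$. We use (SON$^\gamma$) in the single direction $d^q=q$. Since $0\le tz^\varphi\le|\xi^\varphi|$ on $K$, estimate (4.3) gives
$$t^2\int R''(z^\varphi)^3\le\int R''z^\varphi(\xi^\varphi)^2\le\mathcal H_0(q,\boldsymbol\xi)\le C .$$
By Lemma 4.1, $w^+\le(\lambda_0/\gamma)^{1/3}$. As $R'=\frac12w^+R''$, we conclude that
$$R'\le3\lambda_0^{2/3}\gamma^{1/3},\qquad\int R'(z^\varphi)^3\le C\gamma^{-1/3}. \tag{5.1}$$

*Step 2: The phase-field near $K$.* We have $t\mathbf y=(\mathbf z+t\mathbf y)-\mathbf z$. By Proposition 4.4, it therefore suffices to prove the first assertion for solutions with bounded data and $0\le y^\varphi\le2z^\varphi$ in $\omega_1$.

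Choose $\psi\in C_c^\infty(\omega_1)$ with $0\le\psi\le1$ and $\psi=1$ near $K$. By (4.5),
$$(-\varepsilon\Delta+R')(\psi y^\varphi)=\psi\big(F-(\eta+b)y^\varphi\big)-\varepsilon\big(2\nabla\psi\cdot\nabla y^\varphi+y^\varphi\Delta\psi\big).$$
By Lemmas 4.1 and 4.3, $F$, $b$, and $y^\varphi$ are bounded in $\omega$. The gradient $\nabla y^\varphi$ is bounded on the support of $\nabla\psi$, because $R'$ vanishes in a fixed neighborhood of it. Hence the right-hand side is bounded in $L^\infty$.

In view of (5.1), Proposition 3.1 applies to $\psi y^\varphi$ with
$$c=R'/\varepsilon,\qquad\ell^{-2}=(1+3\lambda_0^{2/3}/\varepsilon)\gamma^{1/3}.$$
It gives the bound on $\int R'(y^\varphi)^2$, a bound on $\psi y^\varphi$ in $B^{3/2}_{2,\infty}\subset H^{1+s}$, and an approximation $v_h$ of $\psi y^\varphi$.

*Step 3: The remaining components.* By (E3), $e(u)$ is bounded in $H^s\subset L^{2/(1-s)}$. The function $(1-\psi)y^\varphi$ solves a Neumann problem for $-\varepsilon\Delta+1/\varepsilon$ in which $R'$ does not occur. Its right-hand side is bounded in $L^{2/(2-s)}\subset(H^{1-s})^*$. Thus $(1-\psi)y^\varphi$ is bounded in $H^{1+s}$.

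The product $\varphi y^\varphi$ is bounded in $H^1\cap L^\infty$. In two dimensions, such functions are multipliers on $H^s$, by the fractional Leibniz rule and the embeddings $H^1\subset H^{s,2/s}$ and $H^s\subset L^{2/(1-s)}$. Hence $\varphi y^\varphi\mathbb Ce(u)$ is bounded in $H^s$. Since $s<1/2$, the elasticity equation for $y^u$ has a right-hand side bounded in $(H_D^{1-s})^*$, and (E3) bounds $y^u$ in $H^{1+s}$.

By (4.2), Céa's lemma holds in the norm $(\|\mathbf v\|_V^2+\int R'(v^\varphi)^2)^{1/2}$ with a constant independent of $\gamma$. We insert
$$\big(I_hy^u,\ v_h+I_h((1-\psi)y^\varphi)\big).$$
For $h<\operatorname{dist}(K,\{\psi<1\})$, the last interpolant vanishes on $K$, and the error estimate follows. For larger $h$, it follows by inserting zero.

*Step 4: The subproblems.* Let $\|k\|_Q\le1$, $\mathbf y=S_{R'}(0,k)$, and $\mathbf y_h=S_{R',h}(0,k)$. By (FON$^\gamma$) and Galerkin orthogonality,
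$$-(\alpha q+B^*\mathbf z_h,k)_Q=a(\mathbf y-\mathbf y_h,\mathbf z-\mathbf z_h)+\big(R'(y^\varphi-y_h^\varphi),z^\varphi-z^\varphi_h\big).$$
The first assertion thus gives $\|\alpha q+B^*\mathbf z_h\|_Q\le Ch^{2s}$.

By (4.2), feasible pairs satisfy $\|\mathbf d\|_\eta\le C\|d^q\|_Q$ with $C$ independent of $\eta$. Hence (4.3) implies, for large $\eta$,
$$\mathcal H_0(d^q,\mathbf d)\ge\frac\alpha2\|d^q\|_Q^2 \tag{5.2}$$
on the continuous and on all discrete feasible sets. The bounds on $(d_h^q,\mathbf d_h)$ in the second and third assertions now follow from (2.3).

Finally, for $\theta=0$, the difference $\mathbf p_h-\mathbf z_h$ is the Galerkin solution for the right-hand side $\mathbf v\mapsto(d_h^u,v^u)-\langle A''(\mathbf u)[\mathbf d_h,\mathbf v],\mathbf z\rangle$. Therefore $\|\mathbf p_h-\mathbf z_h\|_V\le Ch^{2s}$. $\square$

In [8, Theorem 3.1], the adjoints converge weakly and the limit satisfies $\langle\bar\mu,\bar z^\varphi\rangle\ge0$. In the present situation, both statements improve.

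**Corollary 5.2.** *Under the assumptions of Theorem 5.1, consider central points satisfying* (SON$^\gamma$) *with $\gamma\to\infty$. Along a subsequence, $\mathbf z_\gamma\to\bar{\mathbf z}$ strongly in $V$ and $R'z_\gamma^\varphi\rightharpoonup\bar\mu$ in $(H^1)^*$. Moreover, $\bar{\mathbf z}\in H^{1+s}$ and $\langle\bar\mu,\bar z^\varphi\rangle=0$.*

*Proof.* The embedding $H^{1+s}\subset H^1$ is compact, and the adjoint equation bounds $R'z^\varphi_\gamma$ in $(H^1)^*$. It remains to pass to the limit in $0\le\int R'(z_\gamma^\varphi)^2\le C\gamma^{-1/6}$. $\square$

*Remark 5.3.* The theorem covers cases in which $R'$ is unbounded. Suppose that
$$\varepsilon\Delta\varphi^-+(1-\varphi^-)/\varepsilon>(1-\kappa)\varphi^-m(u_0,u_0)$$
on an open subset of $\omega$. Testing (4.1) with a nonnegative bump there shows that $\liminf_{\gamma\to\infty}\|R\|_1>0$ for large $\eta$. Then $\|R'\|_{3/2}$ grows like $\gamma^{1/3}$. If $\varphi^-$ is $C^2$ and has a local minimum in $\omega$ with value less than one, the displayed condition holds near that point once $u_d$ is multiplied by a small factor. This scaling does not change the sign of $m_0$.

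## 6. Locking on the Central Path

If $m_0>0$, the term with $R''$ contributes to $\mathcal H_1$ with a positive sign, and optimality no longer bounds it. We show that uniform convergence can then fail.

**Theorem 6.1.** *Let the sequence of meshes be given, and let $\alpha$ be sufficiently large. There are $K,\omega,\omega',M$ and $u_d\in C_c^\infty(\Omega;\mathbb R^2)$ with the following property. For every sufficiently large $\eta$, there is $\varphi^-\in C^\infty(\Omega)\cap W^{1,p}(\Omega)$ satisfying Assumption 2.1, with $m_0\ge1/M$ in $\omega$, such that:*

1. *For all large $\gamma$,* (NLP$^\gamma$) *has a local minimizer $q_\gamma$ that belongs to a central point, and $q_\gamma$ converges in $Q$ as $\gamma\to\infty$.*
2. *At these points, $\mathcal H_1\ge\mathcal H_0\ge\frac\alpha2\|d^q\|_Q^2$ on the continuous and on all discrete feasible sets.*
3. *For $\theta=0$ and for $\theta=1$, the solutions of* (QP$_h^{\gamma,\theta}$) *satisfy*
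$$\liminf_{h\to0}\ \liminf_{\gamma\to\infty}\ \|d_h^q\|_Q>0 .$$

The limiting multiplier in the example is positive on a dense open subset $O$ of a disc $D$. The exact adjoint has to vanish only on $O$, whereas a piecewise linear function that vanishes on $O$ vanishes on all of $D$. The construction of $O$ is classical in potential theory. Optimality is verified by the sign argument going back to Mignot [13], cf. [2, Lemma 3.1].

*Proof.* Let $u$ solve the elasticity equation for $q$ with a coefficient $g\ge\kappa$, and suppose that (4.2) holds. If $\mathbf z$ solves $a(\mathbf z,\mathbf v)=(u-u_d,v^u)$ in a closed subspace of $V$, then
$$\|B^*\mathbf z\|_Q\le C_0(\|q\|_Q+\|u_d\|), \tag{6.1}$$
with $C_0$ independent of $M$, $\alpha$, and $\eta$. We assume $\alpha\ge2C_0$.

*Step 1: The target.* Consider first $\varphi^-\equiv1$. A target in $C_c^\infty$ that is not orthogonal to $E(0,Q)$ gives $q_0\ne0$. Then $e(u_0)$ does not vanish on the closure of some disc $\omega\Subset\Omega$. Choose a disc $\omega'$ with $\omega\Subset\omega'\Subset\Omega$. By Remark 2.2, there is a target $u_*\in C_c^\infty$ with $m_0>0$ on $\overline\omega$.

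The function $m_0$ depends quadratically on $u_d$ and continuously on $\varphi^-$. Hence there is $\delta>0$ such that, for all $\tau>0$,
$$m_0\ge\delta\tau^2\ \text{ in }\omega\quad\text{if}\quad u_d=\tau u_*\ \text{ and }\ \|\varphi^--1\|_\infty+\|\varphi^--1\|_{C^2(\overline{\omega'})}\le\delta. \tag{6.2}$$

*Step 2: The contact set.* Choose a closed disc $K\subset\omega$ and a smaller concentric open disc $D$. By excluding countably many radii, we arrange that every closed mesh triangle either meets $D$ or is disjoint from $\overline D$.

Take $0\ne v_0\in C_c^\infty(D)$ with $0\le v_0\le1$, and a dense sequence $(x_j)$ in $D$. Points have zero capacity in the plane. So there are functions $\chi_j\ge0$, equal to one on open discs $O_j\Subset D$ about $x_j$, with $\sum_j\|\chi_j\|_{H^1}<\|v_0\|$. The set $O=\bigcup_jO_j$ is dense in $D$, and
$$v_*=\Big(v_0-\sum_j\chi_j\Big)^+\in H_0^1(D)$$
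is nonnegative, is not identically zero, and vanishes on $O$.

Summing bumps with rapidly decreasing weights gives a smooth $\lambda_*\ge0$ with $\{\lambda_*>0\}=O$. Let $\mathcal G=(-\varepsilon\Delta+1/\varepsilon)^{-1}$ with Neumann conditions. By the Harnack inequality, applied at the boundary after flattening and reflection, $\mathcal G\lambda_*$ is positive on $\overline\Omega$. Choose a smooth $\zeta\ge0$ on $\overline\Omega$ that vanishes exactly on $\overline D$, is constant near $\partial\Omega$, and is so small that $\mathcal G(\lambda_*-\zeta)\ge c_*>0$.

*Step 3: The initial phase-field.* Let $A_0$ be the operator $A$ with $\eta=0$. It does not involve $\varphi^-$. By (E1) and the implicit function theorem at $\mathbf u=(0,1)$, the equation
$$A_0(\mathbf u)+\tau(\lambda_*-\zeta)=Bq \tag{6.3}$$
has a continuous branch of solutions $\mathbf u(q,\tau)\in W_D^{1,p}\times W^{1,p}$ for small $(q,\tau)$. By interior regularity, these solutions are smooth in $\Omega$, and $\varphi\to1$ in $L^\infty(\Omega)\cap C^2(\overline{\omega'})$ as $(q,\tau)\to0$.

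Fix $\tau>0$ so small that $\tau\lambda_*\le1/\varepsilon$ and that, whenever $\|q\|_Q\le\tau\|u_*\|$, we have $\varphi\ge1/2$ and $\varphi$ is within $\delta/2$ of $1$ in the norm of (6.2). Then also
$$1-\varphi=\mathcal G\big(\tau(\lambda_*-\zeta)+(1-\kappa)\varphi\, m(u,u)\big)\ge\tau c_* .$$
Set $u_d=\tau u_*$. For large $\eta$, each of the functions $\varphi+\tau\zeta/\eta$, taken as $\varphi^-$, satisfies Assumption 2.1 and gives $m_0\ge1/M$ in $\omega$. Here $M\ge\|u_d\|+1$ can be chosen independently of $q$ and $\eta$. We now fix any $\eta$ that is large enough for these properties and for the estimates of Section 4.

For $X\in\{O,D\}$, let $V^X=\{\mathbf v\in V: v^\varphi=0\text{ a.e. in }X\}$. Let $\mathbf z^X(q)\in V^X$ solve
$$a(\mathbf z^X,\mathbf v)=(u-u_d,v^u)\qquad\forall\,\mathbf v\in V^X,$$
with $a$ taken at $\mathbf u(q,\tau)$. The form $a$ does not involve $\varphi^-$ either. The map $q\mapsto-\alpha^{-1}B^*\mathbf z^O(q)$ is continuous and compact. By (6.1), it maps the ball $\|q\|_Q\le\|u_d\|$ into itself. Let $\bar q$ be a fixed point, given by Schauder's theorem, and define
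$$\bar{\mathbf u}=\mathbf u(\bar q,\tau),\qquad\varphi^-=\bar\varphi+\tau\zeta/\eta,\qquad\bar\lambda=\tau\lambda_*,\qquad\mathbf z^X=\mathbf z^X(\bar q).$$
By (6.3),
$$A(\bar{\mathbf u})+\bar\lambda=B\bar q,\qquad\bar\varphi\le\varphi^-,\qquad\bar\lambda(\bar\varphi-\varphi^-)=0,\qquad\alpha\bar q+B^*\mathbf z^O=0. \tag{6.4}$$
In particular, $(\bar q,\bar{\mathbf u})$ is admissible. We write $\bar a$ for the form $a$ at $\bar{\mathbf u}$.

*Step 4: The two adjoints give different gradients.* Let $\boldsymbol\xi\in V^O$ solve $\bar a(\boldsymbol\xi,\mathbf v)=\langle B\bar q,\mathbf v\rangle$ for all $\mathbf v\in V^O$. As $n\to\infty$, the solutions of (2.1) with $c=n\mathbb 1_X$ converge strongly in $V$ to the corresponding solutions in $V^X$. By (6.4), condition (4.6) thus holds with $\hat c=n\mathbb 1_O$ for large $n$. Passing to the limit in Proposition 4.4, we obtain
$$z^{X,\varphi},\,\xi^\varphi\le0,\qquad m(\bar u,z^{X,u}),\ m(\bar u,\xi^u)\ge t\qquad\text{in }\omega_1. \tag{6.5}$$
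Likewise, by (4.4), the function $\mathbf z^O$ satisfies the hypotheses of (4.3).

Define $\mu^X\in(H^1)^*$ by
$$\bar a(\mathbf z^X,\mathbf v)+\langle\mu^X,v^\varphi\rangle=(\bar u-u_d,v^u)\qquad\forall\,\mathbf v\in V. \tag{6.6}$$
This functional is a limit of nonpositive functions that vanish outside $X$. Hence
$$\langle\mu^X,v\rangle\ge0\quad\text{if }v\le0\text{ a.e. in }X. \tag{6.7}$$

The function $\xi^\varphi$ does not vanish identically in $D$. Otherwise, testing its equation with $(0,v_*)\in V^O$ would give $\int\bar\varphi\, m(\bar u,\xi^u)v_*=0$, contrary to (6.5). Choose $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi\xi^\varphi\ne0$. Since $z^{D,\varphi}=0$ in $D$, relations (6.5)–(6.7) give
$$\langle\mu^D,\xi^\varphi\rangle\ge\langle\mu^D,\chi\xi^\varphi\rangle=-2(1-\kappa)\int\bar\varphi\, m(\bar u,z^{D,u})\chi\xi^\varphi>0 .$$
As $\mathbf z^D-\mathbf z^O\in V^O$, we conclude that
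$$(\alpha\bar q+B^*\mathbf z^D,\bar q)_Q=\bar a(\boldsymbol\xi,\mathbf z^D-\mathbf z^O)=-\langle\mu^D,\xi^\varphi\rangle<0. \tag{6.8}$$

*Step 5: The central path.* Let $\mathbf u$ be a state for $q$ and $\gamma$ with $\|q-\bar q\|_Q\le1$. Estimate (4.2) holds along the segment from $\bar{\mathbf u}$ to $\mathbf u$. By (6.4), we have pointwise
$$-(R-\bar\lambda)(\varphi-\bar\varphi)\le\bar\lambda w-\gamma(w^+)^4\le\gamma^{-1/3}\bar\lambda^{4/3}.$$
Subtracting the state equations and testing with $\mathbf u-\bar{\mathbf u}$ therefore gives
$$\|\mathbf u-\bar{\mathbf u}\|_\eta^2\le C\big(\|q-\bar q\|_Q^2+\gamma^{-1/3}\big), \tag{6.9}$$
with $C$ independent of $\eta$. The same monotonicity argument shows that the state is unique and depends continuously on $Bq\in V^*$.

Since $R\ge0$, the distribution $-\varepsilon\Delta(\varphi-\bar\varphi)$ is bounded above, in the weak Neumann sense, by a function that is bounded in $L^{p/2}$. Adding $N(\varphi-\bar\varphi)$ and using (E2) with large $N$, we find for every $\sigma>0$ a constant $C_\sigma$ with
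$$\sup_\Omega(\varphi-\bar\varphi)\le\sigma+C_\sigma\|\varphi-\bar\varphi\|. \tag{6.10}$$
The function $\zeta$ has a positive lower bound outside $K$. Hence there is $\rho\in(0,1]$ such that (2.2) holds for $\|q-\bar q\|_Q\le\rho$ and all large $\gamma$. By Lemma 4.1, $w\le C\gamma^{-1/3}$ for these states.

For such $q$, equations (6.4) and (6.6) yield
$$\begin{aligned}J(q,\mathbf u)-J(\bar q,\bar{\mathbf u})={}&\tfrac12\|u-\bar u\|^2+\tfrac\alpha2\|q-\bar q\|_Q^2+\langle\mu^O,\varphi-\bar\varphi\rangle-(R-\bar\lambda,z^{O,\varphi})\\&-\langle A(\mathbf u)-A(\bar{\mathbf u})-A'(\bar{\mathbf u})(\mathbf u-\bar{\mathbf u}),\mathbf z^O\rangle .\end{aligned}$$
On $O$ we have $\varphi-\bar\varphi=w\le C\gamma^{-1/3}$, so the third term is at least $-C\gamma^{-1/3}$ by (6.7). The fourth term, including its sign, is nonnegative by (6.5) and because $\bar\lambda z^{O,\varphi}=0$. By (4.3) and (6.9), the last term is at most $\frac\alpha4(\|q-\bar q\|_Q^2+\gamma^{-1/3})$ in modulus, since $\eta$ is large. Thus
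$$J(q,\mathbf u)\ge J(\bar q,\bar{\mathbf u})+\tfrac\alpha4\|q-\bar q\|_Q^2-C\gamma^{-1/3}.$$

By (6.9), the cost of $\bar q$ in (NLP$^\gamma$) tends to $J(\bar q,\bar{\mathbf u})$. Since $B$ is compact, (NLP$^\gamma$) has a minimizer $q_\gamma$ in the closed ball of radius $\rho$ about $\bar q$, and the last inequality shows $q_\gamma\to\bar q$. For large $\gamma$, the control $q_\gamma$ is therefore a local minimizer and belongs to a central point $(q_\gamma,\mathbf u_\gamma,\mathbf z_\gamma)$.

By Proposition 4.4, $z^\varphi_\gamma\le0$ on $K$, so that $\mathcal H_1\ge\mathcal H_0$. The proof of (5.2) did not use the sign of $m_0$. This proves the first two assertions.

*Step 6: The limit $\gamma\to\infty$ on a fixed mesh.* Let $D_h$ be the union of the closed triangles that meet $D$. On all other triangles, $\zeta$ is bounded away from zero. By (6.9) and (6.10), $R'$ and $R''$ vanish outside $D_h$ for large $\gamma$.

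The state equation, (6.9), and the bound $R\le\lambda_0$ give $R\rightharpoonup\bar\lambda$ weakly-$*$ in $L^\infty$. Every triangle of $D_h$ meets $O$ in a set of positive measure, and $R'\ge3(\gamma/\lambda_0)^{1/3}R$. By finite dimensionality, there is $c_h>0$ such that
$$\int R'v^2\ge c_h\gamma^{1/3}\|v\|^2_{L^\infty(D_h)}$$
for all finite element functions $v$ and all large $\gamma$.

Let $\mathbf y_h=S_{R',h}(f,k)$. We test its equation with $(0,v)$, where $v$ agrees with $y_h^\varphi$ at the nodes of $D_h$ and vanishes at all other nodes. This gives
$$\|y_h^\varphi\|_{L^\infty(D_h)}\le C_h\gamma^{-1/3}|(f,k)|. \tag{6.11}$$
The phase-field components of functions in $V_h\cap V^D$ vanish on $D_h$. Consequently, as $\gamma\to\infty$, the function $\mathbf z_h$ in (2.3) converges to the Galerkin approximation $\mathbf z_h^D$ of $\mathbf z^D$ in $V_h\cap V^D$.

Next, $(R'')^2=12\gamma R'$, and the adjoint equation gives $\int R'(z^\varphi_\gamma)^2\le C$. Hence $\int R''|z_\gamma^\varphi|\le C\gamma^{1/2}$. By (6.11), every discrete feasible pair satisfies
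$$\int R''|z_\gamma^\varphi|(d^\varphi)^2\le C_h\gamma^{-1/6}\|d^q\|^2_Q .$$
Therefore $\limsup_{\gamma\to\infty}\|H_{\theta,h}\|\le C_1$ with $C_1$ independent of $h$, and (2.3) implies
$$\liminf_{\gamma\to\infty}\|d_h^q\|_Q\ge C_1^{-1}\|\alpha\bar q+B^*\mathbf z_h^D\|_Q .$$

Smooth functions whose phase-field component vanishes near $\overline D$ are dense in $V^D$. Thus $\mathbf z_h^D\to\mathbf z^D$ in $V$ as $h\to0$. The right-hand side then tends to $C_1^{-1}\|\alpha\bar q+B^*\mathbf z^D\|_Q$, which is positive by (6.8). $\square$
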